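# Universal Consistency of Distance-Based Discrimination in High Dimensions under Shape or Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

High dimension, low sample size (HDLSS) theory usually studies one classifier under one set of conditions on means and eigenvalues. We show that a single classifier is asymptotically optimal with no such conditions. Each class may be a mixture of a bounded number of components. Each component either has a density $F$ on $\mathbb R^d$ with $F^{-1/(d+1)}$ convex, as all log-concave and Cauchy densities do, or is an invertible affine image of independent variables with bounded fourth moments and bounded Fisher information for location and scale. In every dimension $d\ge 2n$, the classifier comes within $\varepsilon$ of the best distance-based rule that has $n$ observations per class, even if that rule is designed with knowledge of the populations. It needs $(Cn/\varepsilon)^{Cn}$ observations per class, where $C$ depends only on the bounds above. It therefore attains the optimal distance-based risk when $d\to\infty$ and then the sample size grows. An exponential price in $n$ is shown to be necessary. Independence, bounded moments and sphericity alone are shown to admit no universally consistent classifier.

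*Key Words and Phrases:* Geometric representation; High dimension, low sample size data; Log-concave distribution; Total variation; Universal consistency.

## 1 Introduction

Distance-Weighted Discrimination (DWD) was proposed by Marron, Todd and Ahn (2007) for data whose dimension $d$ far exceeds the sample size. Its theory rests on the *geometric representation* of Hall, Marron and Neeman (2005): as $d\to\infty$, a rescaled sample of fixed size approaches a regular simplex. Qiao, Zhang, Liu, Todd and Marron (2008) established this representation for populations with independent principal component scores, bounded fourth moments and diffuse eigenvalues. They reported a scale mixture, due to John Kent, for which it fails.

Qiao et al. studied weighted DWD in two ways. For large samples, they proved Fisher consistency, which compares the method with the Bayes rule. For large $d$, they gave conditions under which a new point is correctly classified. The second kind of result has no benchmark corresponding to the Bayes rule. It leaves open whether another method succeeds when DWD fails, and whether one method succeeds whenever any does.

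Later work has enlarged the list of models in which some classifier succeeds. Aoshima and Yata (2019) exploit differences of covariance. Chang, Ahn and Jung (2021) and Kim, Ahn and Jung (2022) remove finitely many spiked eigenvalues. Hall and Pham (2010) and Minsker, Ndaoud and Shen (2021) prove minimax optimality of centroid rules in location models. For fixed $d$, in contrast, Stone (1977) showed that one rule is consistent for all populations. Its required sample size grows with $d$, so that theorem says nothing in the HDLSS limit.

We prove an HDLSS counterpart of Stone's theorem for the nonparametric family in Assumption 1 below. The competitors are all measurable functions of the Euclidean distances, with arbitrary dependence on $d$ and on the true populations. They may use information at any scale, including all that the simplex picture discards. The family contains Kent's example, populations with no finite mean, and Gaussian populations with arbitrary covariance matrices.

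The main step is a geometric representation in total variation. The joint law of the squared distances from a new point to $k\le d$ given points is close to a histogram with quadratic cell boundaries. The number of cells does not depend on $d$, the means or the eigenvalues.

Several ingredients are borrowed. Representing a point by its similarities to landmarks is standard (Balcan, Blum and Srebro 2008). Diakonikolas, Kane and Stewart (2017) combine piecewise constant approximation with Vapnik–Chervonenkis (VC) theory to estimate log-concave densities in fixed dimension. Carbery and Wright (2001) and Kosov (2018) give dimension-free regularity for *one* polynomial of a log-concave vector. We need the *joint* law of several polynomials, which can be arbitrarily close to singular. We handle it with the coupling of Knothe (1957). For independent scores we adapt the integration by parts of Nourdin and Poly (2013).

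Section 2 defines the benchmark and the classifier. Section 3 gives the representation and the consistency theorem. Section 4 gives two impossibility results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Distance-Based Discrimination

### 2.1 The Benchmark

Let $P_+$ and $P_-$ be the class distributions on $\mathbb R^d$. Fix weights $w_+,w_-\ge0$ with sum one. The *risk* of a trained classifier $\phi$ is
$$\mathrm{Risk}(\phi)=w_+\Pr\{\phi(X^+)=-1\}+w_-\Pr\{\phi(X^-)=+1\}.$$
Here $X^\pm\sim P_\pm$ is a new point, and the probabilities include the independent training samples. Weights proportional to misclassification cost times population proportion give the overall misclassification criterion. Weights proportional to cost alone give the Mean Within Group Error criterion used by Qiao et al. (2008).

A possibly randomized rule is *distance-based* if it depends only on the training labels and on the Euclidean distances among the training points and the new point. Equivalently, it is invariant under rigid motions. Examples are DWD, the Support Vector Machine, their radial kernel versions, nearest neighbors, and ridge discriminant analysis.

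Let $R_n=R_n(P_+,P_-)$ be the infimum of the risk over all measurable distance-based rules with $n$ observations per class. The infimum is taken separately for each pair of populations. Since observations may be ignored, $R_n$ is nonincreasing in $n$.

Linear DWD does not attain this benchmark. Take equal weights, $P_+=N(0,I_d)$ and $P_-=N(0,2I_d)$. Every linear rule has risk at least $1/4$ by symmetry, whereas $R_1\to0$ as $d\to\infty$.

### 2.2 The Anchor Classifier

For points $a_1,\dots,a_k\in\mathbb R^d$, called *anchors*, the *distance profile* of $x$ is
$$D(x)=\big(|x-a_1|^2,\dots,|x-a_k|^2\big)\in\mathbb R^k .$$
A *cell* is a subset of $\mathbb R^k$ defined by at most $2k$ inequalities $p>0$, each $p$ a polynomial of degree at most two. An *$M$-histogram* is a mixture of at most $M$ uniform distributions on cells of finite positive volume. The cells may overlap. Invertible affine maps preserve $M$-histograms.

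Let $\mathcal F_M$ consist of the rules on $\mathbb R^k$ that output $+1$ exactly where $\sum_{j\le M}b_j\mathbf 1_{A_j}>0$, for cells $A_j$. We take the $b_j$ and all polynomial coefficients rational, so that $\mathcal F_M$ is countable.

Suppose the training samples have sizes $N_+$ and $N_-$, with $N=\min(N_+,N_-)\ge2n$. The *anchor classifier* $\hat\phi_n$ is built as follows.

1. Use the first $n$ observations of each class as anchors, so that $k=2n$.
2. Replace every other observation by its distance profile. Give it weight $w_y/(N_y-n)$, where $y$ is its class.
3. Choose a rule in $\mathcal F_{\lfloor\sqrt N\rfloor}$ with the smallest weighted training error, breaking ties by a fixed enumeration. Apply it to the profile of the new point.

This classifier is distance-based and uses no knowledge of the populations. The weighting in step 2 is that of Qiao et al. (2008), and it allows any imbalance between $N_+$ and $N_-$.

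Let $B_n$ be the Bayes risk for discriminating $D(X^+)$ from $D(X^-)$ given these $2n$ anchors, averaged over the anchors.

## 3 HDLSS Asymptotics for the Anchor Classifier

Throughout, $C$ and $c$ are positive absolute constants, and $C_L$ depends only on $L$. Their values may change between occurrences. Total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 3.1 Geometric Representation in Total Variation

**Assumption 1** *The distribution is a mixture of at most $\ell$ components, each of one of the following types.*

- *(Shape) It has a density $F$ on $\mathbb R^d$ such that $F^{-1/(d+1)}$ is convex, with the value $+\infty$ where $F=0$.*
- *(Smoothness) It is the law of $\mu+\Gamma z$, where $\Gamma$ is invertible and the entries $z_i$ are independent with mean $0$ and variance $1$. Each $z_i$ has a locally absolutely continuous density $g_i$, and*
$$Ez_i^4\le L,\qquad E\big[(1+z_i^2)\{g_i'(z_i)/g_i(z_i)\}^2\big]\le L .$$

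The first type consists of the $(-1)$-concave measures of Borell (1975) that have a density. It includes every log-concave density and every multivariate $t$ density with at least one degree of freedom. It involves no independence or moment condition.

The second type is the model of Qiao et al. (2008), with both eigenvalue conditions removed and a Fisher information bound added. Kent's mixture of $N(0,I_d)$ and $N(0,10I_d)$ satisfies Assumption 1 with $\ell=2$.

**THEOREM 1** *Let the law of $X$ satisfy Assumption 1. Let $a_1,\dots,a_k$ be affinely independent, with $2\le k\le d$. For every $0<\varepsilon<1/2$, the law of $D(X)$ is within $\varepsilon$ in total variation of an $M$-histogram, with*
$$M\le \ell\,(C_Lk/\varepsilon)^{Ck}.$$

The curved boundaries matter. With a very large leading eigenvalue, $D(X)$ lies in a very thin layer around a quadric, and the class information may be the position of $D(X)$ across that layer. Theorem 1 says that a bounded number of layers, each following a quadric, describes the whole distribution, however thin the layers are.

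One consequence is that a nondegenerate weak limit hides no information at finer scales.

**COROLLARY 1** *In the setting of Theorem 1, fix $k,\ell,L$ and let $d\to\infty$. Suppose that invertible affine images of $D(X)$ converge weakly to an absolutely continuous law on $\mathbb R^k$. Then they converge in total variation.*

### 3.2 Universal Consistency

**THEOREM 2** *Let $P_+$ and $P_-$ satisfy Assumption 1, let $d\ge2n$, and let $0<\varepsilon<1/2$. If $N\ge \ell^2(C_Ln/\varepsilon)^{Cn}$, then*
$$\mathrm{Risk}(\hat\phi_n)\le B_n+\varepsilon\le R_n+\varepsilon .$$

The required sample size is the same in every dimension, for all means and all covariance structures. Letting the number of anchors grow slowly removes the only tuning parameter.

**COROLLARY 2** *Let $\hat\phi$ be the anchor classifier with $n=\lceil\sqrt{\log N}\rceil$. For every sequence of pairs of populations satisfying Assumption 1 with fixed $\ell$ and $L$,*
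$$\lim_{N\to\infty}\limsup_{d\to\infty}\mathrm{Risk}(\hat\phi)
=\lim_{n\to\infty}\limsup_{d\to\infty}R_n
=\lim_{n\to\infty}\limsup_{d\to\infty}B_n. \tag{1}$$
*The same holds with $\liminf_{d\to\infty}$ throughout.*

The middle term of (1) is the best risk that distance-based methods can approach with sample sizes that do not grow with $d$. The last term identifies it as a limit of Bayes risks.

In particular, suppose that some distance-based method has risk tending to zero at a fixed sample size, as in the favorable case of Theorem 4 of Qiao et al. (2008). Under Assumption 1, the left side of (1) is then zero. One need not know which method succeeds, or whether its success comes from means, variances or shape.

## 4 Two Impossibility Results

In this section $w_+=w_-=1/2$. The classifiers being ruled out are arbitrary, and need not be distance-based.

### 4.1 The Price of Not Knowing the Populations

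For fixed $\varepsilon,\ell,L$, Theorem 2 uses $\exp\{O(n\log n)\}$ observations. This is optimal up to the logarithm in the exponent.

**THEOREM 3** *There is $c>0$ such that the following holds for all large $n$ and all $d\ge2n$. For every classifier using at most $e^{cn}$ observations per class, there are populations with*
$$\mathrm{Risk}\ge R_n+1/10 .$$
*One may take $P_+$ log-concave and $P_-$ a mixture of two log-concave densities.*

### 4.2 Independence and Sphericity Are Not Enough

**THEOREM 4** *Let a classifier be specified for each dimension $d$ and each common sample size $N$. Then there is a sequence of pairs of populations, indexed by $d\ge2$, with the following properties.*

- *In each class, the standardized principal component scores are independent and uniformly bounded, and all eigenvalues lie in $[c,1]$.*
- *$R_1=0$ for every $d$.*
- *The classifier has $\limsup_{d\to\infty}\mathrm{Risk}\ge1/2$ for every $N$.*

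After centering, these populations satisfy the assumption under which Qiao et al. (2008) prove the simplex representation. That assumption therefore cannot replace Assumption 1 in Corollary 2.

## 5 Conclusion

Under Assumption 1, distance-based HDLSS discrimination has an optimal limiting risk that one classifier attains, with no conditions on signal strength or eigenvalues. The reason is that the law of a distance profile has bounded complexity, even when the simplex representation fails.

The result has three limitations. First, the sample size tends to infinity after $d$, so we do not claim optimality at a fixed sample size. Theorem 3 rules that out. Second, methods that use the coordinate system, such as variable selection, are outside the benchmark. Third, although $d$ enters the computation only through the distances, we give no efficient algorithm for step 3 of the classifier.

## Appendix

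We use the following published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** Let $T$ be a polynomial of degree at most two in a log-concave random vector, with standard deviation $\sigma>0$. Then $\Pr(T\in I)\le C(|I|/\sigma)^{1/2}$ for every interval $I$ (Carbery and Wright 2001).

**(F3)** Let $p$ have degree at most $j$, let $Q\subset\mathbb R^r$ be a convex body, and let $A\subset Q$ have positive volume. Then $\sup_Q|p|\le(4r|Q|/|A|)^j\sup_A|p|$ (Brudnyi and Ganzburg 1973).

Closeness of laws always refers to total variation unless stated otherwise. It suffices to prove approximations with error $C\varepsilon$ and then rescale $\varepsilon$.

The first lemma is the transport proof of the Prékopa–Leindler inequality, stated so that one coupling serves all weights.

**LEMMA 1** *Let $g_0,\dots,g_r$ be log-concave probability densities on $\mathbb R^m$. There are jointly distributed $V_i\sim g_i$ such that, for every probability vector $\lambda$ and every measurable $\varphi\ge0$,*
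$$E\left[\frac{\varphi(\sum_i\lambda_iV_i)}{\prod_i g_i(V_i)^{\lambda_i}}\right]\le\int\varphi .$$

**Proof of Lemma 1:** For $m=1$, let $V_i=T_i(\omega)$, where $T_i$ is the quantile function of $g_i$ and $\omega$ is uniform on $(0,1)$. Then $T_i$ is continuously differentiable, with $T_i'=1/g_i(T_i)$. Put $T=\sum\lambda_iT_i$. By the inequality of arithmetic and geometric means, the expectation is
$$\int_0^1\varphi(T)\prod_i(T_i')^{\lambda_i}\le\int_0^1\varphi(T)T'\le\int\varphi .$$

For $m>1$, couple the first $m-1$ coordinates by induction, using (F1). Given these, couple the last coordinates through their conditional quantile functions. Factor each $g_i$ into its marginal and conditional densities. Apply the case $m=1$ conditionally, and then the induction hypothesis to $\int\varphi(\cdot,t)\,dt$. ∎

**LEMMA 2** *Let $0<\varepsilon<1/2$. Let $T$ be a nonconstant convex polynomial of degree at most two in a vector with a log-concave density.*

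*(a) The law of $T$ is within $C\varepsilon$ of a step density with $\lceil\varepsilon^{-4}\rceil$ steps.*

*(b) If the distribution functions of two such variables differ by at most $\kappa$ everywhere, their laws are within $C\varepsilon+C\varepsilon^{-4}\kappa$.*

**Proof of Lemma 2:** Let $\sigma$ be the standard deviation of $T$ and $G$ its distribution function. By (F2), $G$ is continuous. It is log-concave by (F1), because the epigraph of a convex function is convex. Thus, where $G>0$, it has density $Gh$, with $h=(\log G)'$ nonnegative and nonincreasing.

Let $a',a,b$ be the quantiles of orders $\varepsilon/2$, $\varepsilon$ and $1-\varepsilon$. By (F2), $a-a'\ge c\varepsilon^2\sigma$. So on $[a,b]$,
$$h\le \frac{\log2}{a-a'}\le\frac{C}{\varepsilon^2\sigma}.$$
As $G$ and $h$ are monotone, the variation of $Gh$ on $[a,b]$ is at most $C/(\varepsilon^2\sigma)$. Chebyshev's inequality gives $b-a\le2\sigma/\sqrt\varepsilon$. Averaging $Gh$ over $\lceil\varepsilon^{-4}\rceil$ equal subintervals therefore has $L^1$ error at most $C\varepsilon$. The mass outside $[a,b]$ is $2\varepsilon$, and renormalizing proves (a).

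For (b), the set where one step density exceeds the other is a union of at most $C\varepsilon^{-4}$ intervals. The two original laws differ by at most $2\kappa$ on each interval. ∎

**LEMMA 3** *Let $(U,V)$ have a log-concave density $F$ on $\mathbb R^r\times\mathbb R^m$, with $r,m\ge1$. Let $q$ be a polynomial of degree at most two such that $q(u,\cdot)$ is convex and nonconstant for every $u$. For $0<\varepsilon<1/2$, the law of $(U,q(U,V))$ is within $\varepsilon$ of a histogram with at most $(r/\varepsilon)^{Cr}$ cells. Each cell has the form*
$$\{(u,t):u\in Q,\ a<t-p(u)<b\}, \tag{2}$$
*where $Q$ is an open parallelotope in the support of $U$ and $\deg p\le2$.*

Replacing $q$ by $-q$ gives the same statement with "concave" in place of "convex".

**Proof of Lemma 3:** Let $f(u)=\int F(u,v)\,dv$, and let $\mu_u$ be the conditional law of $V$ given $U=u$.

*Step 1: simplices on which $f$ is almost constant.* The function $\psi=\log(\sup f/f)$ is convex, with infimum zero. We have $\psi((u+u^*)/2)\le\psi(u)/2+\psi(u^*)/2$. Integrating in $u$ and letting $\psi(u^*)\to0$ gives $\int e^{-\psi/2}\le2^r\int e^{-\psi}$. Put $s=2\log(2^r/\varepsilon)$, so that $s\ge r$. By Markov's inequality, the bounded convex set $K=\{\psi\le s\}$ has probability at least $1-\varepsilon$.

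By John's theorem, after an affine change of $u$, the set $K$ contains the open unit ball and lies in the closed ball of radius $r$. Put $\alpha=\varepsilon/s$ and $K'=(1-\alpha)K$. Convexity gives $\psi((1-\alpha)u)\le\psi(u)+\alpha s$, so
$$\Pr(U\in K')\ge(1-\alpha)^re^{-\alpha s}(1-\varepsilon)\ge1-3\varepsilon .$$
The open $\alpha$-neighborhood of $K'$ lies in $K$, where $0\le\psi\le s$. Hence $\psi$ is $(2s/\alpha)$-Lipschitz on the $\alpha/2$-neighborhood of $K'$.

Set $\eta=\varepsilon^5$ and $h=\eta\alpha/(4rs)$. Take the cubes of a grid of side $h$ that meet $K'$, and fix one of them, $Q_0=u_0+[0,h]^r$. It lies in the simplex with vertices $u_0$ and $u_i=u_0+rhe_i$, $1\le i\le r$. This simplex has diameter less than $2rh$, so $\psi$ varies by at most $\eta$ on it.

*Step 2: a random quadratic.* Couple $V_i\sim\mu_{u_i}$ by Lemma 1. For $u\in Q_0$, let $\lambda_i(u)$ be its barycentric coordinates in the simplex, and put $V(u)=\sum_i\lambda_i(u)V_i$. This is a random affine function of $u$. Log-concavity gives $F(u,V(u))\ge\prod_iF(u_i,V_i)^{\lambda_i(u)}$. Lemma 1 with $\varphi=\mathbf 1_AF(u,\cdot)$ therefore yields
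$$\Pr\{V(u)\in A\}\le\frac{f(u)}{\prod_if(u_i)^{\lambda_i(u)}}\,\mu_u(A)\le e^\eta\mu_u(A). \tag{3}$$

Define
$$p(u)=Eq(u,V(u)),\qquad Y(u)=q(u,V(u))-p(u).$$
Then $p$ is a real polynomial and $Y$ is an $L^2$-valued polynomial, both of degree at most two. Let $\nu_u$ be the law of $q(u,\cdot)-p(u)$ under $\mu_u$, and let $\sigma(u)$ be its standard deviation. By (3), the law of $Y(u)$ is at most $e^\eta\nu_u$. Consequently
$$\mathrm{TV}\{\text{law of }Y(u),\nu_u\}\le\eta,\qquad \|Y(u)\|_2\le2\sigma(u). \tag{4}$$

*Step 3: $\nu_u$ is almost constant on most small cubes.* Let $W=\max_{Q_0}\|Y(u)\|_2$. It is positive because $\nu_u$ has no atoms. A quadratic bounded by $W$ on an interval of length $h$ has derivative at most $8W/h$ there. By duality, the same holds for $L^2$-valued quadratics. Changing one coordinate at a time gives
$$\|Y(u)-Y(u')\|_2\le 8W|u-u'|_1/h,\qquad u,u'\in Q_0. \tag{5}$$

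Put $\zeta=(\varepsilon/r)^2$ and $\theta=1/\lceil r/(\zeta\eta^3)\rceil$. Divide $Q_0$ into cubes of side $\theta h$. Call such a cube *good* if it contains a point $u_*$ with $\|Y(u_*)\|_2\ge\zeta W$. Apply (F3) to the quartic $\|Y(u)\|_2^2$. It shows that the other cubes occupy at most a fraction $4r\zeta^{1/2}=4\varepsilon$ of $Q_0$. Their conditional probability in $Q_0$ is thus at most $C\varepsilon$.

For $u$ in a good cube, (4) and (5) give
$$\|Y(u)-Y(u_*)\|_2\le8r\theta W\le16\eta^3\sigma(u_*).$$
So $|Y(u)-Y(u_*)|>\eta^2\sigma(u_*)$ with probability at most $C\eta^2$. By (3) and (F2), $Y(u_*)$ falls in any given interval of length $\eta^2\sigma(u_*)$ with probability at most $C\eta$. The distribution functions of $Y(u)$ and $Y(u_*)$ therefore differ by at most $C\eta$. By (4), so do those of $\nu_u$ and $\nu_{u_*}$. Since $\eta=\varepsilon^5$, Lemma 2(b) gives $\mathrm{TV}(\nu_u,\nu_{u_*})\le C\varepsilon$.

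*Step 4: the histogram.* On each good cube, replace the conditional law of $U$ by the uniform law. Also replace $\nu_u$ by the step approximation to $\nu_{u_*}$ from Lemma 2(a). Discard everything outside the good cubes and renormalize. The total error is at most $C\varepsilon$, and the cells have the form (2). Their number is at most
$$\{(2r+2)/(\theta h)\}^r\lceil\varepsilon^{-4}\rceil\le(r/\varepsilon)^{Cr}.\qquad∎$$

**Proof of Theorem 1:** It suffices to treat one component. Translate so that $a_1=0$, and put $r=k-1<d$. Then $D(X)$ is an invertible affine image of $(AX,|X|^2)$, where $A$ has rows $a_2^T,\dots,a_k^T$ and rank $r$. We approximate the law of this pair.

*Components of the first type.* We use a standard homogenization. Let $\Phi=F^{-1/(d+1)}$, and let $(Z,S)$ have density $\exp\{-s\Phi(z/s)\}/d!$ on $\mathbb R^d\times(0,\infty)$. This is log-concave, since the perspective of a convex function is convex. The density of $Z/S$ at $x$ is $\int_0^\infty s^de^{-s\Phi(x)}ds/d!=F(x)$, so we may take $X=Z/S$.

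Apply Lemma 3 with $U=(S,AZ)$ and $q=|Z|^2$. It remains to approximate the image of each uniform component under $(s,y,t)\mapsto(y/s,t/s^2)$. In such a component, $(s,y)$ is uniform on a parallelotope $Q\subset\{s>0\}$. After absorbing a constant in $p$, we have $t=p(s,y)+\xi$, with $\xi$ independent and uniform on an interval $(0,b)$.

Discard the part of $Q$ where $s<(\varepsilon/r)\sup_Qs$. By (F3), its relative volume is at most $8\varepsilon$. Cut the rest into at most $C(r/\varepsilon)^2$ slabs, on each of which $s$ varies by a factor of at most $1+\varepsilon/r$. On one slab, change variables to
$$(v,u,\xi')=(1/s,\ y/s,\ \xi/s^2).$$
The absolute Jacobian $s^{-(r+4)}$ varies by a factor of at most $1+C\varepsilon$. The image is $\{(v,u)\in Q',\ 0<\xi'<bv^2\}$, where $Q'$ is convex, being a perspective image of a convex set. Hence the law of $(v,u,\xi')$ is within $C\varepsilon$ of the uniform law on the convex set $Q'\times(0,b\inf_{Q'}v^2)$.

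In the new variables,
$$t/s^2=v^2p(1/v,u/v)+\xi'.$$
This is a polynomial of degree at most two. For fixed $u$ it is nonconstant in $(v,\xi')$, and its only quadratic term is $p(0,0)v^2$. It is therefore convex for every $u$ or concave for every $u$. A second application of Lemma 3 approximates the law of $(u,t/s^2)$. Multiplying the three counts leaves at most $(r/\varepsilon)^{Cr}$ cells.

*Components of the second type.* After an affine change, $AX$ becomes $U=Oz$, where $O$ has $r$ orthonormal rows. Put $H=O^TO$ and $q(z)=|\mu+\Gamma z|^2$. Then $q(Hz)$ is a quadratic in $U$, and
$$q(z)-q(Hz)=z^T\Theta z+\beta^Tz,\qquad H\Theta H=0,\quad H\beta=0 .$$
Here $\Theta$ is symmetric, and it is nonzero because $r<d$. Define
$$T=\frac{z^T\Theta z+\beta^Tz-\operatorname{tr}\Theta}{(\|\Theta\|_F^2+|\beta|^2)^{1/2}} .$$
Cubes in the coordinates $(U,T)$ are cells of the form (2) in the original coordinates, apart from the support requirement, which is not needed here. We will show that translation by $h\in\mathbb R^{r+1}$ moves the law of $(U,T)$ by at most $C_L|h|^{1/5}$.

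Independence and the fourth moment bound give $\operatorname{Var}(z^TJz)\le C_L\|J\|_F^2$ for every matrix $J$. In particular, $ET^2\le C_L$.

Let $\psi_i=-g_i'(z_i)/g_i(z_i)$, so that $E\psi_i=0$ and $Ez_i\psi_i=1$. Consider an affine field $v(z)=Jz+b$, and a bounded $C^1$ function $\varphi$ whose gradient grows at most linearly. Integration by parts gives $E[v\cdot\nabla\varphi]=E[\varphi\,(\psi\cdot v-\operatorname{tr}J)]$. The variables $z_i\psi_i-1$ are independent and centered. The off-diagonal products $\psi_iz_j$ are uncorrelated unless their unordered index pairs agree. Therefore
$$|E[v\cdot\nabla\varphi]|\le C_L(\|J\|_F+|b|)\sup|\varphi|. \tag{6}$$
Taking $J=0$ shows that the laws of $z$ and $z+b$ are within $C_L|b|$. Testing this on halfspaces shows that $e\cdot z$ has density at most $C_L$ for every unit vector $e$.

Now take $v=(I-H)\nabla T=Jz+b$, and put $G=|v|^2$. Then $v\cdot\nabla U=0$ and $v\cdot\nabla T=G$. Since $H\Theta H=0$, we have $\|(I-H)\Theta\|_F^2\ge\|\Theta\|_F^2/2$. Hence
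$$1\le EG=\|J\|_F^2+|b|^2\le4 .$$
Let $a=\|J\|_{op}$. Then $\operatorname{Var}G\le C_La^2$. Also $G\ge(a\,e\cdot z+b')^2$ for some unit vector $e$ and scalar $b'$. For $x\le1/2$, these two facts give
$$\Pr(G\le x)\le C_L\min(a^2,\sqrt x/a)\le C_Lx^{1/3}.$$
Consequently $E[\gamma/(G+\gamma)]\le C_L\gamma^{1/3}$ for all $\gamma>0$.

Let $0\le\varphi\le1$ be smooth with compact support on $\mathbb R^{r+1}$. For real $h$, put $\Psi(u,t)=\int_t^{t+h}\varphi(u,s)\,ds$, so that $|\Psi|\le|h|$ and $|\partial_t\Psi|\le1$. Evaluating at $(U,T)$,
$$\partial_t\Psi=v\cdot\nabla\Big(\frac{\Psi}{G+\gamma}\Big)+\frac{\Psi\,v\cdot\nabla G}{(G+\gamma)^2}+\frac{\gamma\,\partial_t\Psi}{G+\gamma}.$$
We have $|v\cdot\nabla G|=2|v^TJv|\le4G$. By (6), $|E\partial_t\Psi|\le C_L(|h|/\gamma+\gamma^{1/3})$. Choosing $\gamma=|h|^{3/4}$ shows that shifting $T$ by $h$ moves the joint law by at most $C_L|h|^{1/4}$.

Next let $h\in\mathbb R^r$ with $|h|\le1$. Replacing $z$ by $z+O^Th$ turns $(U,T)$ into $(U+h,T')$, where $E|T'-T|\le C_L|h|$. This replacement moves the law by at most $C_L|h|$. Add to the last coordinate an independent variable uniform on $(0,\delta)$. This moves the laws of $(U,T)$ and $(U+h,T)$ by at most $C_L\delta^{1/4}$. It also brings the laws of $(U+h,T)$ and $(U+h,T')$ within $C_L|h|/\delta$ of each other. Taking $\delta=|h|^{4/5}$ proves the claimed bound $C_L|h|^{1/5}$.

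Continuity under translation implies that $(U,T)$ has a density. Average this density over the cubes of a uniformly shifted grid of side $\delta$. The expected $L^1$ error is at most the largest $L^1$ change under a translation of length up to $\delta\sqrt{r+1}$. Thus some grid of side $(\varepsilon/C_L)^5/\sqrt{r+1}$ has error at most $\varepsilon$. Since $E|(U,T)|^2\le r+C_L$, we need only keep cubes meeting the ball of radius $\{(r+C_L)/\varepsilon\}^{1/2}$. There are at most $(C_Lr/\varepsilon)^{Cr}$ of them. ∎

**Proof of Corollary 1:** Let $\nu_d$ be the transformed laws and $\nu$ their limit. Choose histogram densities $h_d$ and $h$ within $\varepsilon$ of them, with a bounded number of cells. For $A_d=\{h_d>h\}$,
$$\mathrm{TV}(\nu_d,\nu)\le4\varepsilon+|\nu_d(A_d)-\nu(A_d)|.$$
Each $A_d$ is a Boolean combination of boundedly many inequalities $p>0$ of degree at most two. We may take every $p$ to have coefficient vector of norm one.

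Any subsequence has a further subsequence on which the Boolean formula is fixed and the polynomials converge. The limits are nonzero polynomials, so their zero sets are $\nu$-null. Both $\nu_d(A_d)$ and $\nu(A_d)$ then converge to the $\nu$-measure of the set defined by the limits. Hence $\limsup\mathrm{TV}(\nu_d,\nu)\le4\varepsilon$. ∎

**Proof of Theorem 2:** Condition on the $k=2n$ anchors. They are affinely independent almost surely. Any distance-based rule trained on these points is now a possibly randomized function of $D(X)$. Its conditional risk is at least the conditional Bayes risk $b$. Averaging gives $R_n\ge Eb=B_n$.

Let $M=\lfloor\sqrt N\rfloor$. By Theorem 1 and the hypothesis on $N$, the laws of $D(X^\pm)$ are within $\varepsilon/4$ of $M/2$-histograms with densities $h_\pm$. The Bayes rule for these histograms outputs $+1$ where $w_+h_+-w_-h_->0$. Rules in $\mathcal F_M$ approach its risk under $h_\pm$, by rational approximation of the coefficients. Indeed, zero sets of nonzero polynomials are null, and decisions on $\{w_+h_+=w_-h_-\}$ do not affect that risk.

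Passing between the true laws and the histograms changes every risk by at most $\varepsilon/4$. So the infimum of the true conditional risk over $\mathcal F_M$ is at most $b+\varepsilon/2$.

The quadratics on $\mathbb R^k$ form a space of dimension at most $3k^2$. By Sauer's lemma, their positivity sets cut out at most $(m+1)^{3k^2}$ subsets of any $m$ points. A rule in $\mathcal F_M$ uses at most $2kM$ such sets, followed by a linear threshold in $M$ indicators. Hence $\mathcal F_M$ produces at most $(m+1)^{7k^3M}$ labelings.

Apply the VC inequality (Devroye, Györfi and Lugosi 1996, Chapter 12) within each class, with $m=N_y-n\ge N/2$. The expected excess risk of the weighted empirical minimizer over the infimum in $\mathcal F_M$ is at most
$$C\{k^3M\log(N+1)/N\}^{1/2}.$$
This is at most $\varepsilon/2$ under the hypothesis on $N$. Averaging over the anchors completes the proof. ∎

**Proof of Corollary 2:** For $n_N=\lceil\sqrt{\log N}\rceil$ and fixed $\varepsilon$, the sample size condition of Theorem 2 holds for all large $N$. So, for any fixed $n$, all large $N$ and all $d\ge2n_N$,
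$$R_{\max(N_+,N_-)}\le\mathrm{Risk}(\hat\phi)\le B_{n_N}+\varepsilon\le B_n+\varepsilon\le R_n+\varepsilon .$$
The first inequality holds because $\hat\phi$ is distance-based. The third holds because additional anchors cannot increase the Bayes risk. Let $d$, $N$ and $n$ tend to infinity in that order, and then let $\varepsilon\to0$. ∎

**Proof of Theorem 3:** We use a ball with random caps removed. Related constructions give lower bounds for learning convex sets and their volumes (Klivans, O'Donnell and Servedio 2008; Eldan 2011). We add a second component that reveals the coordinate axes to a rule that knows the shape.

*Construction.* Let $m=\lfloor c_0n\rfloor$ for a small constant $c_0$, and let $J=\operatorname{diag}(1,\dots,m)$. In $\mathbb R^d$, take the subspaces
$$E_1=\{(x,0,0):x\in\mathbb R^m\},\qquad E_2=\{(x,Jx,0):x\in\mathbb R^m\}.$$
Let $\pi_1,\pi_2$ be the uniform laws on their unit balls, and let $\sigma$ be the uniform law on the unit sphere of $E_1$. For $x$ in the unit ball of $E_1$, define the cap $S(x)=\{\theta:\theta\cdot x>1/10\}$ on that sphere. Put
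$$\Lambda=1/\sigma(\theta_1>1/10)\ge e^{m/200},\qquad \lambda(x)=\Lambda\sigma(S(x))\le1 .$$
Take a Poisson process of intensity $\Lambda\sigma$. Let $K$ be the convex set of those $x$ whose cap contains no point of the process, and let $v=\pi_1(K)$. For now, let $P_+$ be uniform on $K$ and let $P_-=(\pi_1+\pi_2)/2$.

The density of a coordinate under $\pi_1$, divided by its density under $\sigma$, is $(1-t^2)m/(m-1)$ at $t$. Hence
$$\int\lambda\,d\pi_1\ge E_\sigma[1-\theta_1^2\mid\theta_1>1/10]=0.99-o(1). \tag{7}$$
For independent $x,x'\sim\pi_1$, Fubini's theorem gives
$$E[\Lambda\sigma(S(x)\cap S(x'))]=\Lambda\,\pi_1(x_1>1/10)^2\le1/\Lambda. \tag{8}$$
We have $\Pr(x\in K)=e^{-\lambda(x)}$. The covariance of $\mathbf 1_K(x)$ and $\mathbf 1_K(x')$ is at most $\Lambda\sigma(S(x)\cap S(x'))$. Thus
$$e^{-1}\le Ev\le e^{-1}+0.01+o(1),\qquad\operatorname{Var}v\le1/\Lambda. \tag{9}$$

*The benchmark is small.* With probability tending to one, the first half of the positive sample affinely spans $E_1$. Likewise, the points outside $E_1$ in the first half of the negative sample affinely span $E_2$. The two flats meet only at the origin. On $E_1$, the squared distance to $E_2$ is a quadratic form with distinct eigenvalues $j^2/(1+j^2)$, whose eigenvectors are the coordinate axes.

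A distance-based rule that knows the shape of $K$ can therefore locate it up to $2^m$ sign changes. Let it select a candidate by minimizing empirical risk on the second halves, breaking ties uniformly, and output $+1$ on the selected set. The true candidate has risk $v/4$. By Hoeffding's inequality, a union bound and (9),
$$E_KR_n\le Ev/4+C\sqrt{c_0}+o(1)\le0.12$$
for small $c_0$ and large $n$.

*Any fixed classifier is poor.* Suppose it uses at most $e^{m/400}$ observations per class. Generate the positive sample by keeping those of the independent points $y_1,y_2,\ldots\sim\pi_1$ that fall in $K$. By (9), the first $N'=\lceil e^{m/300}\rceil$ points suffice with probability tending to one.

Let $\Omega=\bigcup_{i\le N'}S(y_i)$. Let $\mathcal G$ be generated by these $y_i$, the negative sample, and the Poisson points in $\Omega$. Let $\varphi(x)$ be the probability that the trained classifier outputs $+1$ at $x$. Outside an event of probability $o(1)$, it agrees with a $\mathcal G$-measurable function. Given $\mathcal G$, the process outside $\Omega$ is still Poisson, so
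$$\Pr(x\in K\mid\mathcal G)\le e^{-\Lambda\sigma(S(x)\setminus\Omega)}\le e^{-1}+\{1-\lambda(x)\}+\Lambda\sigma(S(x)\cap\Omega).$$

Write $a=E\int\varphi\,d\pi_1$. By (7), (8) and $N'/\Lambda\to0$,
$$E\int_K\varphi\,d\pi_1\le a/e+0.01+o(1).$$
By (9), a new positive point is then correctly classified with probability at most $a+0.028+o(1)$. Therefore, for large $n$,
$$E_K\mathrm{Risk}\ge\tfrac12(1-a-0.028)+\tfrac14a-o(1)\ge0.23 .$$

*Full-dimensional densities.* Convolve both populations with $N(0,\gamma^2I_d)$. Each component becomes a log-concave density. The bound $0.23$ persists, since a classifier could add this noise itself.

For fixed $K$, the populations converge weakly as $\gamma\to0$. Continuous $[0,1]$-valued functions of the distance matrix are $L^1$-dense among measurable ones. So $R_n$ is an infimum of weakly continuous functionals, and is upper semicontinuous. By the reverse Fatou lemma, $E_KR_n\le0.125$ for small $\gamma$. Some $K$ thus has $\mathrm{Risk}-R_n\ge1/10$. ∎

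**Proof of Theorem 4:** We embed the classical no-free-lunch argument (Devroye et al. 1996, Chapter 7) in one coordinate. For $1\le j\le2d$, choose $t_j\in[(j-1)/(2d),j/(2d))$ so that all positive differences $t_i-t_j$ are distinct. From each pair $\{t_{2j-1},t_{2j}\}$, assign one number to each class.

In each class, let the first coordinate be uniform on its $d$ assigned numbers. Let the other coordinates be independent random signs. The covariance matrix is diagonal, with first entry in $[c,1]$ and all others equal to one. This gives the first property.

A squared distance reduced modulo $4$ is the squared difference of the first coordinates. It identifies these two coordinates as an unordered pair, unless they are equal. A rule that knows the assignment can thus recover the first coordinates of the two training points, and then that of the new point. Hence $R_1=0$.

Now choose the assignment uniformly at random. With probability at least $1-2N/d$, the new point comes from a pair that does not occur in the training data. On that event, everything observed has the same law under either label. Some assignment therefore gives the classifier risk at least $(1-2N/d)/2$.

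Finally, divide the dimensions into disjoint infinite sets, one for each $N$. On the set for $N$, use such an assignment for that $N$. ∎
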